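\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\err}{\mathrm{error}}
\newcommand{\hb}{\mathsf h}
\newcommand{\Trace}{\mathit{Trace}}
\newcommand{\Transfer}{\mathit{Transfer}}
\newcommand{\Expand}{\mathit{Expand}}
\newcommand{\Correct}{\mathit{Correct}}
\newcommand{\ActiveBoost}{\mathit{ActiveBoost}}

\title{Private Learning with the Labeled Sample Complexity\\ of Non-Private Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

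\begin{document}
\maketitle

\begin{abstract}
A {\em private active learner} receives unlabeled examples, asks for a few of their labels, and outputs an accurate hypothesis while protecting both the examples and the labels. Beimel, Nissim, and Stemmer (SODA 2015) showed how to convert any private learner for a class of VC dimension $v$ into one that reaches error $\alpha$ with $\widetilde O(v/\alpha)$ labels. Without privacy, $\widetilde O(\min\{s,v/\alpha\})$ labels suffice, where $s$ is the star number of the class. For finite $s$ this is an exponential saving in the dependence on $\alpha$.

We obtain the same saving under differential privacy. Our main result converts any private learner into a private active learner that uses $\widetilde O(\min\{s,v/\alpha\})$ labels. The number of labels does not depend on the privacy parameters or on the sample complexity of the given learner. The unlabeled sample complexity is that of the earlier conversion up to a polylogarithmic factor, and pure privacy and properness are preserved.

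We also show that, given more unlabeled data, a private learner needs no more labels than a non-private one, at a constant-factor loss in error and confidence. For learners that cannot choose their labels we sharpen the earlier bound. Under pure privacy the new bound has the optimal dependence on the error, confidence, and privacy parameters for every fixed class.
\end{abstract}

\section{Introduction}

A {\em private learner}, as defined by Kasiviswanathan et al.~\cite{KLNRS}, is a PAC learner whose output is differentially private~\cite{DMNS} with respect to its sample. Such a learner may need far more examples than the VC dimension suggests. Even under approximate privacy, it exists only for classes of finite Littlestone dimension~\cite{ABLMM}.

Beimel, Nissim, and Stemmer~\cite{BNS} proved that the additional examples can be {\em unlabeled}. Suppose that a class of VC dimension $v$ has a $(1,\delta)$-private learner with error $\alpha$, failure probability $\beta$, and sample complexity $n$. Their transformation produces an $(\epsilon,\delta)$-private learner with error $O(\alpha)$ and failure probability $O(\beta)$ that uses $O(n/\epsilon)$ unlabeled examples and $O(\frac{v}{\alpha\epsilon}\log\frac1{\alpha\beta})$ labeled ones. In its strongest form the resulting learner is {\em active}, meaning that it chooses which labels to see, and the number of labels is $O(\frac{v}{\alpha}\log\frac1{\alpha\beta})$.

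The last bound is roughly what a non-private {\em passive} learner needs. Non-private active learners can do much better. Hanneke and Yang~\cite{HY} showed that, for classes with at least three concepts and for $\alpha,\beta$ below absolute constants, the optimal number of labels lies between
\begin{equation}\label{eq:HY}
\Omega\bigl(v+\min\{s,1/\alpha\}\bigr)\qquad\text{and}\qquad O\bigl(\min\{s,v/\alpha\}\log(1/\alpha)\bigr),
\end{equation}
where $s$ is the {\em star number} of the class. For example, $s=2$ for thresholds and $s=d$ for parities over $\{0,1\}^d$. Balcan and Feldman~\cite{BF} obtained savings of this kind with privacy for algorithms that can be expressed by active statistical queries. We are not aware of a general result of this kind. Table~\ref{tab} compares the known general bounds with the ones proved here.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
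\begin{tabular}{l|c|c}
\hline\hline
 & Labeled examples & All examples\\
\hline
Active \cite{BNS} & $\frac v\alpha\log\frac1{\alpha\beta}$ & $n/\epsilon$\\
Active, Theorem~\ref{thm:main} & $\min\{s,\frac v\alpha\}\cdot\mathrm{polylog}\frac v{\alpha\beta}$ & $(n+\widetilde O(\frac v\alpha))/\epsilon$\\
Active, Theorem~\ref{thm:exact} & as without privacy & $(n+\frac u\beta\,\widetilde O(\frac v\alpha)^v)/\epsilon$\\
\hline
Semi-supervised \cite{BNS} & $\frac v{\alpha\epsilon}\log\frac1{\alpha\beta}$ & $n/\epsilon$\\
Semi-supervised, Theorem~\ref{thm:ssl} & $\frac1{\alpha\epsilon}\bigl(v\log(2\min\{s,\frac1\alpha\})+\log\frac1\beta\bigr)$ & $(n+\widetilde O(\frac v\alpha))/\epsilon$\\
\hline\hline
\end{tabular}
\caption{\small Transformations of a private learner with sample complexity $n$, up to constant factors. Here $u$ is the unlabeled sample complexity of the non-private active learner being matched. In the rows of~\cite{BNS}, the last column does not count the labeled examples.}
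\label{tab}
\end{table}

\subsection{This Work}

Our main result (Theorem~\ref{thm:main}) is a transformation with the same hypothesis and the same privacy guarantee as that of~\cite{BNS}, which uses
\[
O\Bigl(s\log^{14}\tfrac v{\alpha\beta}\Bigr)\ \text{labels}\qquad\text{and}\qquad
O\Bigl(\tfrac n\epsilon+\tfrac v{\alpha\epsilon}\log^8\tfrac v{\alpha\beta}\Bigr)\ \text{unlabeled examples.}
\]
Thus, for every privately learnable class of finite star number, the dependence of the number of labels on $1/\alpha$ drops from linear to polylogarithmic. Combined with the passive bound, this matches the non-private upper bound in~\eqref{eq:HY} up to a polylogarithmic factor. For every class with $s\le1/\alpha$ it is optimal up to such a factor, even among non-private learners. The bound on the number of labels holds on every input, realizable or not.

The difficulty is that an active learner relies heavily on the few individuals it queries. A single answer in a binary search affects the inferred labels of half the sample. Adding noise to the answers does not resolve this, since the queried {\em points} are private too and they determine the later queries.

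Our main tool is a procedure that takes a labeling of a sample and, using $\widetilde O(s)$ queries, reduces its number of mistakes by a constant factor. The procedure chooses its queries by repeatedly sampling from a Gibbs distribution on {\em unions} of disagreement sets. An entropy argument shows that the class is so simple on the remaining points that their labels can be recovered from a random half of them, and the procedure recurses on that half. Adding an individual to the sample increases the probability of each outcome for the others by at most a polylogarithmic factor. Sub-sampling turns this one-sided guarantee into differential privacy.

\paragraph{Further Results.}
Theorem~\ref{thm:exact} removes the polylogarithmic factor and matches the number of labels of any given non-private active learner. Its price is an unlabeled sample that is exponential in $v$. Theorem~\ref{thm:ssl} concerns semi-supervised learners, which have no control over the labels they see. It replaces the factor $\log(1/\alpha)$ of~\cite{BNS} by $\log\min\{s,1/\alpha\}$, and Proposition~\ref{prop:lower} shows that under pure privacy this factor is needed for every class.

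\paragraph{Limitations.}
Like the transformation of~\cite{BNS}, ours need not be computationally efficient. We have not optimized the exponents of the logarithms. We use the definition of private active learning of~\cite{BF,BNS}, in which the hypothesis is released and the list of queried indices is not. If that list is released as well, then $\Omega(1/\alpha)$ labels are needed already for thresholds, for constant $\epsilon$ and sufficiently small $\delta$~\cite{BNS}.

\subsection{Related Work}

The idea of relabeling a sample by a hidden hypothesis, and handing it to a private learner, is due to~\cite{BNS}. Alon et al.~\cite{ABMS} and Li, Wang, and Ye~\cite{LWY} developed it for closure properties and agnostic learning. Section~\ref{sec:transfer} is a variant of this technique with a localized analysis, and its treatment of improper learners follows~\cite{ABMS}. Recent work on the total sample complexity of private learning, such as~\cite{MY,YDL}, concerns the parameter $n$, which our transformations take as given.

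Chaudhuri and Hsu~\cite{CH} bounded the sample complexity of passive learners that protect only the labels, using doubling dimensions and disagreement coefficients. Learning with {\em public} unlabeled data is studied in~\cite{ABM,HKLM}. Liu et al.~\cite{LZCW} use active learning on public data to reduce the number of queries to classifiers trained on a fully labeled private sample. In this paper no data is public.

Section~\ref{sec:correct} draws on the sparsification theorem of Brakensiek and Guruswami~\cite{BG} (see also~\cite{LMW}). Their {\em non-redundancy} is the star number with a fixed center. They use the entropy method of Gilmer~\cite{Gil} and the minimax theorem to show that few low-weight codewords remain after a small set of coordinates is set aside, and then they sub-sample and recurse. We borrow this decomposition and recursion, and the idea of studying the entropy of a union. What we add is a way of sampling the decomposition that is stable under the addition of a point, a stable decoder, and the privacy analysis of the two together.

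The use of sub-sampling to turn a one-sided guarantee into differential privacy appears in~\cite{GKKMS}. Mixing with a uniform distribution in order to absorb a small failure probability is folklore.

\section{Preliminaries}

This section defines the learning models and the mechanism from which all our algorithms are built. Standard inequalities are collected in Appendix~\ref{app}.

\paragraph{Notation.}
Throughout, $C$ is a class of concepts $X\to\{0,1\}$ with VC dimension $1\le v<\infty$, and $\alpha,\beta\in(0,\frac12]$ and $\epsilon\in(0,1]$. The constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides powers of $\log\frac v{\alpha\beta}$. We make the usual measurability assumptions.

A {\em pool} is a finite set of database entries. Two entries are distinct elements even if they carry the same point, and we evaluate a concept on an entry by evaluating it on that point. We write $C|_P$ for the set of restrictions of concepts to a pool $P$. For labelings or concepts $z,z'$, let $\err_P(z,z')$ be the fraction of $P$ on which they differ, and let $\err_\mu(c,h)=\Pr_{x\sim\mu}[c(x)\ne h(x)]$. Sets are identified with their indicator functions.

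\paragraph{Private Learners.}
An algorithm $\mathcal B$ is {\em $(\epsilon,\delta)$-differentially private}~\cite{DMNS} if
\begin{equation}\label{eq:dp}
\Pr[\mathcal B(S)\in\mathcal O]\le e^\epsilon\Pr[\mathcal B(S')\in\mathcal O]+\delta
\end{equation}
for all databases $S,S'$ that differ in one entry and all sets $\mathcal O$ of outputs. Privacy is {\em pure} if $\delta=0$. We call a position of the database {\em protected} if~\eqref{eq:dp} holds whenever $S,S'$ differ in that position.

\begin{defn}[\cite{BF,BNS}]
Consider an algorithm whose input is a database $(x_i,y_i)_{i=1}^n$. It sees all the points $x_i$, and on every input it reads at most $m$ of the labels $y_i$, chosen adaptively. It is an {\em $(\alpha,\beta,n,m)$-AL (active learner)} for $C$ if for every $c\in C$ and every distribution $\mu$, when the $x_i$ are i.i.d.\ from $\mu$ and $y_i=c(x_i)$, its output $h$ satisfies $\err_\mu(c,h)\le\alpha$ with probability at least $1-\beta$.

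It is an {\em $(\alpha,\beta,\epsilon,\delta,n,m)$-PAL (private active learner)} if, in addition, the map from the database to $h$ is $(\epsilon,\delta)$-differentially private. It is an {\em $(\alpha,\beta,\epsilon,\delta,n,m)$-PSSL (private semi-supervised learner)} if, moreover, it only reads labels among $y_1,\dots,y_m$.
\end{defn}

A {\em base learner} is an $(\alpha,\beta,1,\delta,n,n)$-PSSL for $C$, that is, an ordinary private PAC learner. We denote it by $\A$.

\paragraph{The Star Number.}
\begin{defn}[\cite{HY}]
The {\em star number} $s$ of $C$ is the supremum of the integers $k$ for which there are points $x_1,\dots,x_k$ and concepts $c_0,\dots,c_k\in C$ such that, for $1\le i,j\le k$, we have $c_i(x_j)\ne c_0(x_j)$ if and only if $i=j$.
\end{defn}

Clearly $v\le s$. We put $\bar s=\min\{s,1/\alpha\}$. For a pool $P$ and $f\in C|_P$, define
\[
\E(P,f)=\bigl\{\{x\in P:g(x)\ne f(x)\}\;:\;g\in C\bigr\},
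\]
and let $\U(P,f)$ be the family of all unions of members of $\E(P,f)$. Both families contain $\emptyset$, and $\E(P,f)$ has VC dimension at most $v$. The following bounds rest on known arguments (see~\cite[Lemma~3.3 and Proposition~4.3]{BG}).

\begin{obs}\label{obs:count}
(1) $|\U(P,f)|\le(|P|+1)^s$. (2) For all $\rho\ge0$ and $a\ge1$, at most $a^v\exp(\min\{|P|,s\rho\}/a)$ members of $\E(P,f)$ have size at most $\rho$. If $s=\infty$, the minimum is read as $|P|$.
\end{obs}

\begin{proof}
If every singleton subset of $Z\subseteq P$ has the form $E\cap Z$ with $E\in\E(P,f)$, then $|Z|\le s$. A set shattered by $\U(P,f)$ has this property, so Sauer's lemma gives~(1). For~(2), take a minimal collection of members of size at most $\rho$ that covers all such members. Each set in the collection has a point lying in no other set of the collection, so there are at most $s$ of them. Their union has at most $\min\{|P|,s\rho\}$ points, and we apply Sauer's lemma to it.
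\end{proof}

\paragraph{The Exponential Mechanism on Traces.}
We use the following form of the exponential mechanism~\cite{MT}. Let $\G$ be a nonempty family of Boolean functions, $B$ a finite subset of their domain, and $q:\G\to\mathbb R$ a cost with finitely many values. For $w\in\G|_B$ let $q_B(w)=\min\{q(g):g|_B=w\}$. The mechanism $\Trace(\G,B,q)$ outputs $w\in\G|_B$ with probability proportional to $e^{-q_B(w)}$. For any two possible outputs $w,w'$,
\begin{equation}\label{eq:em}
\Pr[\Trace(\G,B,q)=w]\le e^{-(q_B(w)-q_B(w'))}.
\end{equation}

\begin{lem}\label{lem:trace}
Let $B\subseteq B^+$.
\begin{enumerate}
\item If $q\le q^+\le q+\Delta$, then for every $w^+$,
\[
\Pr[\Trace(\G,B^+,q^+)=w^+]\le e^\Delta\Pr[\Trace(\G,B,q)=w^+|_B].
\]
\item If $|B^+\setminus B|=1$, then the probability that $\Trace(\G,B^+,q)$ restricts to a given $w$ on $B$ is between $\frac12$ and $2$ times $\Pr[\Trace(\G,B,q)=w]$.
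\end{enumerate}
\end{lem}

\begin{proof}
The weight of $w^+$ is at most the weight of $w^+|_B$. Every $w\in\G|_B$ has an extension whose weight is at least $e^{-\Delta}$ times its own, so the normalizing sum shrinks by a factor of at most $e^\Delta$. This proves~(1). In~(2), the total weight of the extensions of $w$ is between one and two times the weight of $w$, and the same holds for the normalizing sums.
\end{proof}

\section{Passing Labels Between Pools}\label{sec:transfer}

We first reduce private learning to the task of labeling one small pool with few mistakes. As in~\cite{BNS}, the labeling is passed to larger and larger pools until the base learner can be applied. We discard each pool once it has been used, so that privacy losses do not accumulate.

\paragraph{Drawing Pools.}
To draw a pool with {\em $N$ slots} and {\em group size $G$}, we reserve $NG$ positions of the database that are used for nothing else, split them into $N$ groups of size $G$, and fill each slot with a uniformly random entry of its group. In a {\em thinned} pool, each slot is then emptied independently with probability $\frac12$. On an i.i.d.\ database, and conditioned on their sizes, the pools are independent i.i.d.\ samples. A thinned pool has at least $N/4$ entries except with probability $e^{-N/8}$.

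\begin{claim}\label{claim:slot}
Fix a slot and $K\ge1$. Suppose that for every set $\mathcal O$ of outputs and every fixing of all the other slots there is a number $p$ such that (i) whichever entry fills the slot, the probability of $\mathcal O$ is at most $Kp+3\delta$, and (ii) on every database, the probability of $\mathcal O$ averaged over the draw of the slot is at least $p/4$. If $G\ge4K/\epsilon$, then all positions in the group of this slot are protected.
\end{claim}

\begin{proof}
Fix the other slots. The executions on $S$ and $S'$ coincide unless the changed entry is placed in the slot. Hence
\[
\Pr_S[\mathcal O]\le\Pr_{S'}[\mathcal O]+\frac{Kp+3\delta}G\le(1+\epsilon)\Pr_{S'}[\mathcal O]+\delta .
\]
Now average over the other slots.
\end{proof}

For a thinned pool we always take $p$ to be the probability of $\mathcal O$ when the slot is empty. Condition~(ii) is then automatic, and it suffices to bound the effect of {\em adding} an entry.

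Given a labeling $z$ of a pool $P$ and a second pool $P'$, define
\[
\Transfer(P,z,P')=\Trace\bigl(C,\;P',\;g\mapsto|\{x\in P:g(x)\ne z(x)\}|\bigr).
\]
Let $A$ be a sufficiently large absolute constant, and put
\[
N_0=\Bigl\lceil\frac A\alpha\Bigl(v\ln(2\bar s)+\ln\frac1\beta\Bigr)\Bigr\rceil,\qquad
\bar n=n+\frac1\alpha\Bigl(v\ln\frac1\alpha+\ln\frac1\beta\Bigr).
\]
Algorithm $\Expand$ (Algorithm~\ref{alg:expand}) uses $O((N+\bar n)/\epsilon)$ database entries and reads no labels.

\begin{algorithm}[ht]
\caption{$\Expand$}\label{alg:expand}
{\bf Input:} A thinned pool $P_0$ with $N\ge N_0$ slots and group size $\lceil24/\epsilon\rceil$, and a labeling $z_0$ of $P_0$.
\begin{enumerate}
\item Let $L\ge1$ be minimal with $2^LN\ge2\bar n$. For $1\le j\le L$, draw a fresh pool $P_j$ with $2^jN$ slots and group size $\lceil24/\epsilon\rceil$. All these pools except $P_L$ are thinned.
\item For $j=0,\dots,L-1$, let $z_{j+1}\leftarrow\Transfer(P_j,z_j,P_{j+1})$.
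\item Draw $n$ entries of $P_L$ uniformly with replacement, label them by $z_L$, and return the output of $\A$ on this sample.
\end{enumerate}
\end{algorithm}

\begin{lem}\label{lem:expandpriv}
Consider an algorithm that computes $z_0$ without using the positions reserved for $P_1,\dots,P_L$, and returns $\Expand(P_0,z_0)$. Suppose that, with all other slots fixed, adding an entry to $P_0$ at most doubles the probability of each value of $z_0$ on the other entries. Then all positions reserved for $P_0,\dots,P_L$ are protected.
\end{lem}

\begin{proof}
Add an entry to $P_j$, where $j<L$. The probability of each value of $z_j$ on the other entries at most doubles, by assumption if $j=0$ and by Lemma~\ref{lem:trace}(2) otherwise. Given $z_j$, the new entry adds $0$ or $1$ to each cost in the next transfer. By Lemma~\ref{lem:trace}(1), the probability of each value of $z_{j+1}$ therefore grows by a factor of at most $2e$ in total. The rest of the execution depends only on $z_{j+1}$ and the later pools, so Claim~\ref{claim:slot} applies with $K=6$.

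Now consider a slot of $P_L$, and let $P$ consist of the other entries of $P_L$. For $w\in C|_P$, let $a_w$ be the probability that the output of $\A$ lies in $\mathcal O$ when it is run on $n$ uniform draws from $P$ labeled by $w$. Put $p=\sum_w a_w\Pr[\Transfer(P_{L-1},z_{L-1},P)=w]$.

Fill the slot with any entry $x$ and condition on $z_L$, with $z_L|_P=w$. Let $k$ be the number of times $x$ is drawn. As $|P_L|\ge2n$, we have $\Pr[k=0]\ge\frac12$ and $\mathbb E[e^k]\le e^{(e-1)/2}<2.4$. Replacing each draw of $x$ by a fresh uniform entry of $P$ gives $n$ uniform draws from $P$, independent of the positions at which $x$ was drawn. By group privacy, the conditional probability of $\mathcal O$ is thus at most $2.4(a_w+\delta)$. It is also at least $a_w/2$. By Lemma~\ref{lem:trace}(2), the overall probability lies between $p/4$ and $5p+3\delta$, and Claim~\ref{claim:slot} applies again.
\end{proof}

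We turn to utility. In the next claim $z$ may depend on the pools in any way.

\begin{claim}\label{claim:transfer}
Fix $c\in C$, $\theta\in(0,\frac1{100}]$, and $\beta'\in(0,1)$. Let $P,P'$ be independent i.i.d.\ samples from $\mu$, each of size at least $k/10$, where $k=|P|+|P'|$ satisfies $\theta^2\alpha k\ge v\ln(\bar s/\theta^2)+\ln(1/\beta')$. Let $z'\leftarrow\Transfer(P,z,P')$ and $\xi=\min_{g\in C}\err_P(g,z)$. With probability at least $1-3\beta'$,
\[
\err_{P'}(z',c)+\alpha\le(1+60\theta)\bigl(\err_P(z,c)+\xi+\alpha\bigr).
\]
\end{claim}

\begin{proof}
Let $\E=\E(P\cup P',c)$, and write $w(E)=|E|+\alpha k$. By Observation~\ref{obs:count}(2) with $a=\bar s/\theta^2$, at most $a^ve^{\theta^2(\rho+\alpha k)}$ members of $\E$ have size $\rho$. Hence
\begin{equation}\label{eq:sum}
\sum_{E\in\E}e^{-3\theta^2w(E)}\le a^ve^{-2\theta^2\alpha k}\sum_{\rho\ge0}e^{-2\theta^2\rho}\le a^{-v}\beta'\theta^{-2}\le\beta'.
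\end{equation}
We may generate the pools by drawing $k$ points and then splitting them at random. By Hoeffding's inequality, $|E\cap P|$ differs from $|E||P|/k$ by more than $2\theta w(E)$ with probability at most $2e^{-8\theta^2w(E)}$. So, except with probability $2\beta'$, for every $E\in\E$ both $|E\cap P|/|P|$ and $|E\cap P'|/|P'|$ are within $20\theta w(E)/k$ of $|E|/k$.

Next fix the pools and $z$. Associate with each possible output a concept $g$ attaining its cost, and the set $E\in\E$ on which $g$ differs from $c$. Distinct outputs have distinct sets. By~\eqref{eq:em} and~\eqref{eq:sum}, except with probability $\beta'$ the chosen output has cost at most $\xi|P|+3\theta^2w(E)$. For that output put $r=w(E)/k$. Then
\[
(1-20\theta)r\le\err_P(g,c)+\alpha\le\err_P(z,c)+\xi+30\theta^2r+\alpha,
\]
while $\err_{P'}(z',c)+\alpha\le(1+20\theta)r$. The claim follows, since $30\theta^2\le\theta$ and $\frac{1+20\theta}{1-21\theta}\le1+60\theta$.
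\end{proof}

\begin{lem}\label{lem:expandutil}
Fix $c\in C$ and let the points of the database be i.i.d.\ from $\mu$. With probability $1-O(\beta)$, the output $h$ of $\Expand$ satisfies $\err_\mu(c,h)=O(\err_{P_0}(z_0,c)+\alpha)$.
\end{lem}

\begin{proof}
Except with probability $\sum_je^{-2^jN/8}\le\beta$, every $P_j$ has at least $2^jN/4$ entries. Condition on such sizes, and apply Claim~\ref{claim:transfer} to the $j$th transfer with $\theta_j=2^{-j/4}/100$ and $\beta_j=2^{-j}\beta$. Its hypothesis holds when $A$ is large: the left side is $\Omega(2^{j/2}\alpha N)$, and the right side is $O(vj+v\ln(2\bar s)+\ln(1/\beta))$. In the first transfer $\xi\le\err_{P_0}(z_0,c)$, and in the later ones $\xi=0$. As $\prod_j(1+60\theta_j)=O(1)$, with probability $1-O(\beta)$ we get
\[
\err_{P_L}(z_L,c)=O(\err_{P_0}(z_0,c)+\alpha).
\]
Since $z_L\in C|_{P_L}$, the guarantee of $\A$ for the empirical distribution of $P_L$ gives $\err_{P_L}(h,z_L)\le\alpha$ except with probability $\beta$.

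It remains to pass from $P_L$ to $\mu$, keeping in mind that $h$ need not belong to $C$. Condition on the slots drawn in Step~3, on their points, and on the coins of $\A$. The output is then determined by the labeling of these points. By Sauer's lemma it lies in a fixed set of at most $\alpha^{-v}e^{\alpha n}=\beta e^{\alpha\bar n}$ hypotheses. The undrawn entries of $P_L$ are still i.i.d., and there are at least $|P_L|/2\ge\bar n$ of them. By the Chernoff bound, except with probability $\beta$, every hypothesis in this set whose error is at least $8\alpha$ has at least half that error on the undrawn entries. Thus $\err_\mu(c,h)\le8\alpha+4\,\err_{P_L}(h,c)$, and the triangle inequality completes the proof.
\end{proof}

Taking $z_0$ to be the true labels already sharpens the semi-supervised theorem of~\cite{BNS}.

\begin{thm}\label{thm:ssl}
If $C$ has an $(\alpha,\beta,1,\delta,n,n)$-PSSL, then it has an $(O(\alpha),O(\beta),\epsilon,\delta,O(\bar n/\epsilon),m)$-PSSL with
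\[
m=O\Bigl(\frac{v\log(2\min\{s,1/\alpha\})+\log(1/\beta)}{\alpha\epsilon}\Bigr).
\]
It also has an $(O(\alpha),O(\beta),\epsilon,\delta,O(\bar n/\epsilon),N_0)$-PAL.
\end{thm}

\begin{proof}
Draw $P_0$ with $N_0=O(\bar n)$ slots from the first $N_0\lceil24/\epsilon\rceil$ positions, let $z_0$ be its labels, and run $\Expand$. Adding an entry to $P_0$ does not change the labels of the others, so Lemmas~\ref{lem:expandpriv} and~\ref{lem:expandutil} apply. At most $N_0$ labels are actually read.
\end{proof}

A standard packing argument (cf.~\cite{CH}) shows that for $\delta=0$ and every fixed class with $s\ge2$, the dependence of $m$ on $\alpha,\beta,\epsilon$ is optimal.

\begin{prop}\label{prop:lower}
Let $s\ge2$, $\alpha\le\frac16$, and $\beta\le\frac14$. Every $(\alpha,\beta,\epsilon,0,n,m)$-PSSL for $C$ has $m=\Omega\bigl(\frac{\log(2\bar s)+\log(1/\beta)}{\alpha\epsilon}\bigr)$, regardless of $n$.
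\end{prop}

\begin{proof}
Let $k=\min\{s,\lfloor\frac1{3\alpha}\rfloor\}\ge2$, and take $x_1,\dots,x_k$ and $c_0,\dots,c_k$ as in the definition of $s$. Let $\mu$ give mass $3\alpha$ to each of $x_1,\dots,x_{k-1}$, and the rest to $x_k$. No hypothesis is within $\alpha$ of two of $c_0,\dots,c_{k-1}$. For $1\le i<k$, with probability at least $\frac34$ the targets $c_0$ and $c_i$ differ on at most $12\alpha m$ labeled entries. By group privacy, under the target $c_0$ the output is within $\alpha$ of $c_i$ with probability at least $e^{-12\alpha\epsilon m}(\frac34-\beta)$. Summing over $i$ gives $\frac{k-1}2e^{-12\alpha\epsilon m}\le\beta$.
\end{proof}

\section{Correcting a Labeling with Few Queries}\label{sec:correct}

We now present the main ingredient of the active learner. Assume that $s<\infty$. Let $\lambda_0$ be a sufficiently large absolute integer constant, let $\lambda\ge\lambda_0$ be an integer, and put
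\[
T=\lambda^5,\qquad\eta=\lambda^{-6},\qquad\kappa=\lambda^{-7/2}.
\]
All pools in this section satisfy $|P|+1\le e^{\lambda/4}$.

Algorithm $\Correct$ (Algorithm~\ref{alg:correct}) receives a labeling $f\in C|_P$ and estimates the set on which $f$ is wrong. It works in $\lambda$ levels. At level $i$ it splits a set $R_i$ into a part $Q_i$, which will be queried, and a part $B_i$, a random half of which forms $R_{i+1}$. It then goes through the levels in reverse order, each time extending its estimate from $R_{i+1}$ to $B_i$. The size of a set $V\subseteq P$, as seen from level $i$, is
\[
\|V\|_i=\sum_{j<i}2^j|V\cap Q_j|+2^i|V\cap R_i|.
\]

\begin{algorithm}[ht]
\caption{$\Correct$}\label{alg:correct}
{\bf Input:} A pool $P$ and a labeling $f\in C|_P$. Write $\E=\E(P,f)$ and $\U=\U(P,f)$.
\begin{enumerate}
\item Set $R_0=P$. For $i=0,\dots,\lambda-1$:
\begin{enumerate}
\item Set $B=R_i$. Repeat $T$ times: draw $W\leftarrow\Trace(\U,\,B,\,U\mapsto\eta|U\cap R_i|)$ and remove $W$ from $B$.
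\item Let $B_i$ be the resulting set $B$, and let $Q_i=R_i\setminus B_i$.
\item Form $R_{i+1}$ by keeping each element of $B_i$ independently with probability $\frac12$.
\end{enumerate}
\item Query the labels of $Q_0\cup\dots\cup Q_{\lambda-1}$. Let $Y_\lambda$ be the set of queried entries whose label differs from $f$.
\item For $i=\lambda-1,\dots,0$, draw
\[
F_i\leftarrow\Trace\Bigl(\E,\;B_i,\;E\mapsto\frac{\|E\triangle Y_{i+1}\|_{i+1}}{2^i\lambda}\Bigr)
\]
and set $Y_i=(Y_{i+1}\setminus B_i)\cup F_i$.
\item Return $f$ with its values flipped on $Y_0$.
\end{enumerate}
\end{algorithm}

We begin with the stability property on which privacy rests. Applying Lemma~\ref{lem:trace}(2) to each draw would lose a factor of $2$ every time. We avoid this by comparing entire executions, using the fact that an entry can be removed only once.

\begin{lem}\label{lem:stable}
Let $P^+=P\cup\{x\}$, let $f^+\in C|_{P^+}$ extend $f$, and let the labels of the entries be arbitrary. For every labeling $z$ of $P$,
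\[
\Pr[\Correct(P^+,f^+)|_P=z]\le K_\lambda\Pr[\Correct(P,f)=z],\qquad K_\lambda=e^3(\lambda+1)(T+1).
\]
\end{lem}

\begin{proof}
The {\em history} of an execution is the list of all its sets $W$, $R_i$, and $F_i$. Let $\tau^+$ be a history on $P^+$, and let $\tau$ be obtained by deleting $x$ from every set. The sets $B_i,Q_i,Y_i$ and the output determined by $\tau$ are the restrictions to $P$ of those determined by $\tau^+$.

The families $\E(P,f)$ and $\U(P,f)$ are the restrictions of $\E(P^+,f^+)$ and $\U(P^+,f^+)$. We may therefore view both executions as using the latter families, and compare their draws by Lemma~\ref{lem:trace}(1). In each of the $\lambda T$ draws of Step~1(a), the entry $x$ increases every cost by an amount in $[0,\eta]$. In each of the $\lambda$ draws of Step~3 the increase is in $[0,2/\lambda]$, because $x$ has weight at most $2^{i+1}$ in $\|\cdot\|_{i+1}$. Let $k$ be the number of levels $i$ at which $x\in B_i$ in $\tau^+$. At each of these levels, Step~1(c) tosses one additional coin. Hence
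\[
\Pr[\tau^+]\le e^{\lambda T\eta+2}\,2^{-k}\Pr[\tau]=e^3\,2^{-k}\Pr[\tau].
\]

Now fix $\tau$ and $k\in\{0,\dots,\lambda\}$, and count the possible $\tau^+$. The entry $x$ belongs to $B_0,\dots,B_{k-1}$. If $k<\lambda$, then it is either absent from $R_k$ or removed by exactly one of the $T$ draws of level $k$. If $k=\lambda$, then it is either in $R_\lambda$ or not. So Step~1 has at most $T+1$ possibilities. In Step~3, $x$ can belong only to $F_0,\dots,F_{k-1}$, which gives at most $2^k$ possibilities. The histories that restrict to $\tau$ therefore have total probability at most $K_\lambda\Pr[\tau]$. Sum over all $\tau$ with output $z$.
\end{proof}

The sets removed in Step~1(a) are small, whatever the input is.

\begin{obs}\label{obs:small}
Conditioned on any past, a draw in Step~1(a) has $|W|>3s\lambda^7$ with probability at most $e^{-2s\lambda}$.
\end{obs}

\begin{proof}
The empty set has cost $0$, and $W$ has cost at least $\eta|W|$. By~\eqref{eq:em} and Observation~\ref{obs:count}(1), the probability is at most $e^{s\lambda}e^{-3s\lambda}$.
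\end{proof}

Nevertheless, removing these sets leaves few traces of small sets. Define
\[
\F_i(\rho)=\{E\cap B_i\;:\;E\in\E,\ |E\cap R_i|\le\rho\}.
\]

\begin{lem}\label{lem:peel}
Fix $i$ and $R_i$. With probability at least $1-|P|e^{-\lambda}$, for every $\rho\ge0$ the family $\F_i(\rho)$ has VC dimension at most $\kappa\rho$.
\end{lem}

\begin{proof}
Let $B^t$ be the set $B$ after $t$ draws of level $i$. For $x\in R_i$, let $p_t(x)$ be the probability, given the earlier draws, that the $t$th draw contains $x$. It is $0$ if $x\notin B^{t-1}$. Since $(1-p)e^p\le1$, the process
\[
\mathbf 1[x\in B^t]\cdot\exp\bigl(p_1(x)+\dots+p_t(x)\bigr)
\]
is a nonnegative supermartingale starting at $1$. If $\sum_{t\le T}p_t(x)>\lambda+1$, then this process exceeds $e^\lambda$ at the last time $t<T$ with $x\in B^t$. By the maximal inequality and a union bound, except with probability $|P|e^{-\lambda}$,
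\begin{equation}\label{eq:marginals}
\frac1T\sum_{t=1}^Tp_t(x)\le\gamma:=\frac{\lambda+1}T\qquad\text{for all }x\in R_i.
\end{equation}

Fix an execution of the level that satisfies~\eqref{eq:marginals}, and let $Z\subseteq B_i$ be shattered by $\F_i(\rho)$. Choosing one witness for each subset of $Z$, we obtain a random set $\mathbf E\in\E$ such that $|\mathbf E\cap R_i|\le\rho$ and $\mathbf E\cap Z$ is a uniform subset of $Z$. Fix $t$. Let $\mathbf W$ be a fresh sample, independent of $\mathbf E$, from the distribution used in the $t$th draw, and let
\[
\mathbf W'=\mathbf W\cup(\mathbf E\cap B^{t-1}).
\]
As $\U$ is closed under unions, $\mathbf W'$ is also a possible outcome of that draw, and its cost exceeds that of $\mathbf W$ by at most $\eta\rho$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
H(\mathbf W')\le H(\mathbf W)+\eta\rho .
\end{equation}

We next bound $H(\mathbf W')$ from below. Let $\hb$ denote the binary entropy function. Given $\mathbf W$, the set $\mathbf W'$ is uniform on $Z\setminus\mathbf W$, so
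\[
H(\mathbf W'\cap Z)\ge H(\mathbf W'\cap Z\mid\mathbf W)=\ln2\sum_{x\in Z}(1-p_t(x)).
\]
The pair $(\mathbf W\cap Z,\mathbf E)$ determines $\mathbf W'\cap Z$. Given $\mathbf E$, the set $\mathbf W'\setminus Z$ determines $\mathbf W\setminus(Z\cup\mathbf E)$. Hence
\begin{align*}
H(\mathbf W'\setminus Z\mid\mathbf W'\cap Z)
&\ge H\bigl(\mathbf W\setminus(Z\cup\mathbf E)\bigm|\mathbf W\cap Z,\ \mathbf E\bigr)\\
&\ge H(\mathbf W)-\sum_{x\in Z}\hb(p_t(x))-\mathbb E\sum_{x\in\mathbf E\cap R_i}\hb(p_t(x)).
\end{align*}
The last step uses independence, and then the chain rule and subadditivity for each fixed value of $\mathbf E$. Adding the two bounds and comparing with~\eqref{eq:gibbs}, we get
\[
\sum_{x\in Z}\bigl[(1-p_t(x))\ln2-\hb(p_t(x))\bigr]\le\eta\rho+\mathbb E\sum_{x\in\mathbf E\cap R_i}\hb(p_t(x)).
\]
Average this over $t$, noting that the distribution of $\mathbf E$ does not depend on $t$. As $\hb$ is concave, and increasing on $[0,\frac12]$, inequality~\eqref{eq:marginals} yields
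\[
|Z|\bigl[(1-\gamma)\ln2-\hb(\gamma)\bigr]\le(\eta+\hb(\gamma))\rho .
\]
Since $\hb(\gamma)=O(\lambda^{-4}\ln\lambda)$, we conclude that $|Z|\le\kappa\rho$ for $\lambda\ge\lambda_0$.
\end{proof}

We can now prove that $\Correct$ makes progress. The important point is that the errors of the different levels {\em add}. Losing a constant factor at each level would be too much.

\begin{lem}\label{lem:contract}
Suppose that $P$ is labeled by a concept $c\in C$. With probability at least $1-e^{-\lambda/4}$, the output $z$ of $\Correct(P,f)$ satisfies $\err_P(z,c)\le\err_P(f,c)/50$.
\end{lem}

\begin{proof}
Let $E^*\in\E$ be the set on which $f$ and $c$ differ. Put $E_\lambda=E^*$. For $i<\lambda$, let $E_i\in\E$ be a set that attains the cost of $F_i$, with ties broken by a fixed rule. In particular, $E_i\cap B_i=F_i$. Put $\theta=1/(1000\lambda)$. For $\lambda\ge\lambda_0$ we have $\theta^2/4\ge3\lambda\kappa$ and $\theta/\lambda\ge2\lambda\kappa$. We first show that, with high probability, the following two inequalities hold at every level $i$:
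\begin{align}
\bigl|\,\|E\triangle E'\|_{i+1}-\|E\triangle E'\|_i\,\bigr|&\le\theta\max\{\|E\|_i,\|E'\|_i\}\qquad\text{for all }E,E'\in\E,\label{eq:sample}\\
\|E_i\triangle Y_{i+1}\|_{i+1}-\|E_{i+1}\triangle Y_{i+1}\|_{i+1}&\le\theta\max\{\|E_i\|_i,\|E_{i+1}\|_i\}.\label{eq:decode}
\end{align}

Suppose that the conclusion of Lemma~\ref{lem:peel} holds at level $i$. By Sauer's lemma, $|\F_i(\rho)|\le e^{\lambda\kappa\rho}$. For $\rho<1/\kappa$ the VC dimension is $0$, so $\F_i(\rho)=\{\emptyset\}$. Define the {\em rank} of a pair $F,F'\in\E|_{B_i}$ to be the least integer $\rho$ with $F,F'\in\F_i(\rho)$. If $F\ne F'$, then the rank lies in $[1/\kappa,|P|]$. If $F=E\cap B_i$ and $F'=E'\cap B_i$, then the rank satisfies $2^i\rho\le\max\{\|E\|_i,\|E'\|_i\}$.

The difference in~\eqref{eq:sample} is $2^i$ times $2|(F\triangle F')\cap R_{i+1}|-|F\triangle F'|$. For a pair of rank $\rho$, the latter is a sum of at most $2\rho$ independent random signs, and it exceeds $\theta\rho$ in absolute value with probability at most $2e^{-\theta^2\rho/4}$. So~\eqref{eq:sample} fails with probability at most
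\[
\sum_{1/\kappa\le\rho\le|P|}2e^{2\lambda\kappa\rho-\theta^2\rho/4}\le2|P|e^{-\lambda}.
\]
For~\eqref{eq:decode}, condition on everything that precedes the draw of $F_i$. This fixes $F'=E_{i+1}\cap B_i$. If~\eqref{eq:decode} fails, then the cost of $F_i$ exceeds that of $F'$ by more than $\theta\rho/\lambda$, where $\rho$ is the rank of $F_i,F'$. By~\eqref{eq:em}, this has probability at most
\[
\sum_{1/\kappa\le\rho\le|P|}e^{\lambda\kappa\rho-\theta\rho/\lambda}\le|P|e^{-\lambda}.
\]
Finally, $R_\lambda=\emptyset$ except with probability $|P|2^{-\lambda}$. All the failure probabilities, including those of Lemma~\ref{lem:peel}, sum to at most $4\lambda|P|e^{-\lambda}+|P|2^{-\lambda}\le e^{-\lambda/4}$. Assume from now on that none of these failures occurs.

Taking $E'=\emptyset$ in~\eqref{eq:sample} and using $\|E\|_0=|E|$, we get
\begin{equation}\label{eq:norms}
\tfrac12|E|\le\|E\|_i\le2|E|\qquad\text{for all }E\in\E\text{ and }0\le i\le\lambda.
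\end{equation}
Let $e_i=\|E_i\triangle E^*\|_i$ and $M=\max_i|E_i|$. For $i<\lambda$, the entries with positive weight in $\|\cdot\|_i$ are those of $Q_0\cup\dots\cup Q_i$, where $Y_i$ agrees with $E^*$, and those of $B_i$, where $Y_i$ agrees with $E_i$. Therefore
\begin{equation}\label{eq:between}
\|E_i\triangle Y_i\|_i+\|Y_i\triangle E^*\|_i=e_i .
\end{equation}
As $R_\lambda=\emptyset$, this also holds for $i=\lambda$, with all three terms equal to $0$. Using~\eqref{eq:sample}--\eqref{eq:between},
\begin{align*}
e_i&\le\|E_i\triangle E^*\|_{i+1}+2\theta M\\
&\le\|E_i\triangle Y_{i+1}\|_{i+1}+\|Y_{i+1}\triangle E^*\|_{i+1}+2\theta M\\
&\le\|E_{i+1}\triangle Y_{i+1}\|_{i+1}+\|Y_{i+1}\triangle E^*\|_{i+1}+4\theta M\;=\;e_{i+1}+4\theta M.
\end{align*}
Thus $e_i\le4\lambda\theta M=M/250$ for all $i$. By~\eqref{eq:norms}, $|E_i|\le2\|E_i\|_i\le2e_i+4|E^*|$. Hence $M\le M/125+4|E^*|$, and so $M\le5|E^*|$. The output is wrong exactly on $Y_0\triangle E^*$, and by~\eqref{eq:between} this set has size at most $e_0\le|E^*|/50$.
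\end{proof}

\section{Private Active Learners}\label{sec:active}

Our learner, $\ActiveBoost$ (Algorithm~\ref{alg:active}), starts from an arbitrary concept. It alternates between correcting the current labeling and transferring it to a fresh pool. Each individual takes part in at most one correction, so the factor $K_\lambda$ is paid only once. The parameters are
\[
N=\Bigl\lceil\frac A\alpha\Bigl(v\ln\frac2\alpha+\ln\frac1\beta\Bigr)\Bigr\rceil,\qquad
J=\Bigl\lceil\log_2\frac1\alpha\Bigr\rceil,\qquad
\lambda=\max\Bigl\{\lambda_0,\Bigl\lceil4\ln\frac{2N}\beta\Bigr\rceil\Bigr\}.
\]
Note that $N\ge N_0$, $J\le\min\{\lambda,N\}$, $N+1\le e^{\lambda/4}$, and $\lambda=O(\log\frac v{\alpha\beta})$.

\begin{algorithm}[ht]
\caption{$\ActiveBoost$}\label{alg:active}
{\bf Setting:} A base learner $\A$ and a fixed concept $c_0\in C$.
\begin{enumerate}
\item Draw thinned pools $D_0,\dots,D_J$ with $N$ slots each. The group size is $\lceil24eK_\lambda/\epsilon\rceil$ for $D_0,\dots,D_{J-1}$, and $\lceil24/\epsilon\rceil$ for $D_J$. Let $f_0=c_0|_{D_0}$.
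\item For $j=0,\dots,J-1$, let
\[
f_{j+1}\leftarrow\Transfer\bigl(D_j,\ \Correct(D_j,f_j),\ D_{j+1}\bigr).
\]
If a draw $W$ inside $\Correct$ has more than $3s\lambda^7$ elements, abandon the loop at once.
\item If the loop was abandoned, let $z_0$ be uniform in $C|_{D_J}$. Otherwise, let $z_0$ be uniform in $C|_{D_J}$ with probability $\beta$, and let $z_0=f_J$ with probability $1-\beta$.
\item Return $\Expand(D_J,z_0)$.
\end{enumerate}
\end{algorithm}

The stopping rule in Step~2 ensures that on every input the number of labels read is at most $J\cdot\lambda T\cdot3s\lambda^7\le3s\lambda^{14}$. The next claim shows that, because of Step~3, this rule has little effect on the distribution of $z_0$. We call the algorithm without the stopping rule the {\em uncapped} algorithm.

\begin{claim}\label{claim:cap}
Fix any pools and any labels. The loop is abandoned with probability at most $\beta$. The probability of each value of $z_0$ is between $\frac12$ and $\frac32$ times its probability in the uncapped algorithm.
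\end{claim}

\begin{proof}
By Observation~\ref{obs:small} and $s\ge v\ge1$, the loop is abandoned with probability at most $\lambda^7e^{-2s\lambda}\le\frac\beta2e^{-v\lambda}$. The two algorithms coincide unless this happens. In the uncapped algorithm, each element of $C|_{D_J}$ has probability at least $\beta(N+1)^{-v}\ge\beta e^{-v\lambda}$.
\end{proof}

\begin{lem}\label{lem:activepriv}
$\ActiveBoost$ is $(\epsilon,\delta)$-differentially private.
\end{lem}

\begin{proof}
Fix all the other slots and add an entry to $D_j$, where $j<J$. Consider first the uncapped algorithm. The probability of each value of $f_j$ on the other entries at most doubles, by Lemma~\ref{lem:trace}(2) if $j>0$ and trivially if $j=0$. The correction contributes a further factor of $K_\lambda$ by Lemma~\ref{lem:stable}, and the transfer a factor of $e$ by Lemma~\ref{lem:trace}(1). So the probability of each value of $f_{j+1}$ grows by a factor of at most $2eK_\lambda$. The pool $D_j$ is not used again, so the same holds for $z_0$. By Claim~\ref{claim:cap}, in the actual algorithm the factor for $z_0$, and hence for the output, is at most $6eK_\lambda$. Claim~\ref{claim:slot} shows that the positions reserved for $D_j$ are protected.

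Next, condition on the execution before the last transfer, including whether the loop is abandoned, and on the coin that selects between the two options of Step~3. None of these depends on $D_J$. Under this conditioning $z_0$ is distributed as $\Trace(C,D_J,q)$ for a cost $q$ that does not depend on $D_J$, where $q=0$ for the uniform choice. By Lemma~\ref{lem:trace}(2), the hypothesis of Lemma~\ref{lem:expandpriv} holds, and that lemma protects all the remaining positions.
\end{proof}

\begin{lem}\label{lem:activeutil}
If the database is i.i.d.\ from $\mu$ and labeled by $c\in C$, then with probability $1-O(\beta)$ the output $h$ of $\ActiveBoost$ satisfies $\err_\mu(c,h)=O(\alpha)$.
\end{lem}

\begin{proof}
By Claim~\ref{claim:cap} it suffices to analyze the uncapped algorithm. Except with probability $(J+1)e^{-N/8}\le\beta$, every $D_j$ has at least $N/4$ entries. Except with probability $Je^{-\lambda/4}\le\beta$, every correction satisfies the conclusion of Lemma~\ref{lem:contract}. Apply Claim~\ref{claim:transfer} to each transfer with $\theta=\frac1{100}$ and $\beta'=\beta/J$, which the choice of $N$ permits. Let $r_j=\err_{D_j}(f_j,c)$. As $\xi$ is at most the error of the corrected labeling, with probability $1-O(\beta)$ we have, for all $j$,
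\[
r_{j+1}+\alpha\le1.6\Bigl(\frac{2r_j}{50}+\alpha\Bigr),\qquad\text{and hence}\qquad r_{j+1}\le\frac{r_j}2+\alpha .
\]
Thus $r_J\le2^{-J}+2\alpha\le3\alpha$. With probability at least $1-\beta$ we have $z_0=f_J$, and Lemma~\ref{lem:expandutil} completes the proof.
\end{proof}

The pools $D_j$ use $O(JNK_\lambda/\epsilon)=O(v\lambda^8/(\alpha\epsilon))$ entries, and $\Expand$ uses $O((N+\bar n)/\epsilon)$ entries. Lemmas~\ref{lem:activepriv} and~\ref{lem:activeutil} now give our main theorem. The second term of the minimum, which also covers $s=\infty$, comes from Theorem~\ref{thm:ssl}.

\begin{thm}\label{thm:main}
Let $C$ have VC dimension $v$ and star number $s$. If $C$ has an $(\alpha,\beta,1,\delta,n,n)$-PSSL, then for every $\epsilon\in(0,1]$ it has an $(O(\alpha),O(\beta),\epsilon,\delta,n',m)$-PAL with
\[
m=O\Bigl(\min\Bigl\{s\log^{14}\frac v{\alpha\beta},\ \ \frac{v\log(2\bar s)+\log(1/\beta)}\alpha\Bigr\}\Bigr),\qquad
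n'=O\Bigl(\frac n\epsilon+\frac v{\alpha\epsilon}\log^8\frac v{\alpha\beta}\Bigr).
\]
\end{thm}

\begin{rem}
The case $\delta=0$ is included. The output is always an output of $\A$, so the new learner is proper whenever $\A$ is. For $|C|\ge3$ and $\alpha,\beta$ below absolute constants, every PAC learner has $n=\Omega(v/\alpha)$~\cite{EHKV}, and then $n'=\widetilde O(n/\epsilon)$.
\end{rem}

As an example, take for $\A$ the learner of~\cite{KLNRS} for finite classes. It is proper and pure-private, and has $n=O(\frac1\alpha\log\frac{|C|}\beta)$ in the realizable case.

\begin{cor}
Every finite class $C$ has a pure-private proper active learner with $\widetilde O(s)$ labeled and $\widetilde O(\frac{\log|C|}{\alpha\epsilon})$ unlabeled examples.
\end{cor}

If $C$ is a $k$-dimensional linear space of functions over $\mathbb F_2$, then $v=s=k$, because the functions $c_i\oplus c_0$ in the definition of $s$ are linearly independent. Such classes include parities and low-degree polynomials. For them the corollary gives $\widetilde O(k)$ labels in place of the $\widetilde O(k/\alpha)$ of~\cite{BNS}, with $\widetilde O(\frac k{\alpha\epsilon})$ unlabeled examples in both cases.

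\subsection{Removing the Polylogarithmic Factor}

With a larger unlabeled sample, the mixing in Step~3 can hide an entire execution of a non-private active learner.

\begin{thm}\label{thm:exact}
If $C$ has an $(\alpha,\beta,1,\delta,n,n)$-PSSL and a non-private $(\alpha,\beta,u,m)$-AL, then it has an $(O(\alpha),O(\beta),\epsilon,\delta,n',m)$-PAL with the same $m$, where
$n'=O\bigl(\frac{\bar n}\epsilon+\frac{u(N_0+1)^v}{\beta\epsilon}\bigr)$.
\end{thm}

\begin{proof}
Reserve $b=\lceil(N_0+1)^v/(\beta\epsilon)\rceil$ blocks of $u$ positions each. Run the non-private learner on one uniformly random block, obtaining a hypothesis $g$. Draw thinned pools $D$ and $P_0$ with $N_0$ slots and group size $\lceil24/\epsilon\rceil$. With probability $\beta$ let $z_0$ be uniform in $C|_{P_0}$, and otherwise let $z_0\leftarrow\Transfer(D,g|_D,P_0)$. Return $\Expand(P_0,z_0)$. At most $m$ labels are read.

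For privacy, fix the pools. Changing an entry of a block changes the probability of each value of $z_0$ by at most $1/b$. Each value has probability at least $\beta(N_0+1)^{-v}\ge1/(\epsilon b)$, so the positions in the blocks are protected. Adding an entry to $D$ multiplies the probability of each value of $z_0$ by at most $e$, so Claim~\ref{claim:slot} protects the positions of $D$. The remaining positions are handled as in Lemma~\ref{lem:activepriv}.

For utility, $g$ is independent of $D$, so by the Chernoff bound $\err_D(g,c)\le2\alpha$ with probability $1-O(\beta)$. Now apply Claim~\ref{claim:transfer} with $\theta=\frac1{100}$ and $\beta'=\beta$, and then Lemma~\ref{lem:expandutil}.
\end{proof}

Every PAL is an AL. Hence, for every privately learnable class, the optimal numbers of labels with and without privacy coincide, up to constant factors in $\alpha$ and $\beta$. Theorem~\ref{thm:main} comes within a polylogarithmic factor of this optimum with $\widetilde O(n/\epsilon)$ unlabeled examples whenever $s\le1/\alpha$. For larger $s$, the two sides of~\eqref{eq:HY} may differ by a factor of up to $\widetilde O(v)$. We leave open whether in that range the optimum of each individual class can be approached with so few unlabeled examples.

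\begin{thebibliography}{99}\small

\bibitem{ABM} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with access to public data. In {\em NeurIPS}, 2019.

\bibitem{ABMS} N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In {\em COLT}, 2020.

\bibitem{ABLMM} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. {\em J.~ACM}, 69(4), 2022.

\bibitem{BF} M.-F.~Balcan and V.~Feldman. Statistical active learning algorithms. In {\em NIPS}, 2013. arXiv:1307.3102.

\bibitem{BNS} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. In {\em SODA}, 2015. arXiv:1407.2662.

\bibitem{BG} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. In {\em STOC}, 2025. arXiv:2411.03451.

\bibitem{CH} K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. In {\em COLT}, 2011.

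\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.

\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. {\em Information and Computation}, 82(3), 1989.

\bibitem{GKKMS} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In {\em ICML}, 2024.

\bibitem{Gil} J.~Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

\bibitem{HY} S.~Hanneke and L.~Yang. Minimax analysis of active learning. {\em JMLR}, 16, 2015. arXiv:1410.0996.

\bibitem{HKLM} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In {\em COLT}, 2022.

\bibitem{KLNRS} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J.~Comput.}, 40(3), 2011.

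\bibitem{LWY} B.~Li, W.~Wang, and P.~Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. In {\em COLT}, 2025. arXiv:2510.01291.

\bibitem{LZCW} C.~Liu, Y.~Zhu, K.~Chaudhuri, and Y.-X.~Wang. Revisiting model-agnostic private learning: Faster rates and active learning. arXiv:2011.03186.

\bibitem{LMW} S.~Lovett, R.~Meka, and Y.~Wang. Moonflowers and efficient code sparsification. arXiv:2605.08676.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In {\em FOCS}, 2007.

\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

\bibitem{YDL} H.~Yu, B.~Deng, and X.~Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.

\end{thebibliography}

\appendix

\section{Some Standard Inequalities}\label{app}

\paragraph{Sauer's Lemma.}
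A family of VC dimension at most $v$ on $k$ points has at most $\sum_{i\le v}\binom ki$ members. This sum is at most $(k+1)^v$. For every $a\ge1$ it is also at most $a^v(1+1/a)^k\le a^ve^{k/a}$.

\paragraph{Group Privacy.}
If $\mathcal B$ is $(1,\delta)$-private and $S,S'$ differ in at most $k$ entries, then $\Pr[\mathcal B(S)\in\mathcal O]\le e^k(\Pr[\mathcal B(S')\in\mathcal O]+\delta)$. If $\mathcal B$ is $(\epsilon,0)$-private, then the two probabilities are within a factor of $e^{k\epsilon}$.

\paragraph{Chernoff and Hoeffding Bounds.}
Let $V$ be a sum of independent $\{0,1\}$-valued variables. Then $\Pr[V\le\mathbb EV/2]\le e^{-\mathbb EV/8}$, and $\Pr[V\ge2t]\le e^{-t/3}$ for every $t\ge\mathbb EV$. A sum of $k$ independent uniform signs exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2k)}$. If $P$ is a uniformly random subset, of a given size, of a finite set containing $E$, then $|E\cap P|$ differs from its mean by more than $t$ with probability at most $2e^{-2t^2/|E|}$.

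\paragraph{The Maximal Inequality.}
A nonnegative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.

\paragraph{The Gibbs Variational Principle.}
Let $H$ denote Shannon entropy in nats, and let $q$ be a real function on a finite set. Among all random variables $\mathbf W$ with values in that set, $H(\mathbf W)-\mathbb E\,q(\mathbf W)$ is maximized when $\Pr[\mathbf W=w]$ is proportional to $e^{-q(w)}$.

\end{document}
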